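# THE STATISTICAL VALUE OF INDEPENDENCE ONE PARAMETER AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory of heavy-tailed residual fields requires its dependency graph to hold only for each fixed parameter, and bounds the excess risk by a union bound over one net. We ask: *how much can be learned from a graph that holds for only k parameters at a time?* For $k=1$ and Lipschitz losses with two moments, we show that the single-net bound is minimax optimal on every compact metric space, so no estimator recovers the gains of chaining. With $q<2$ moments the bound can be improved polynomially. An estimator that uses coarser nets for larger losses is then optimal up to one logarithm on every such space. For binary losses with $M$ candidates and VC dimension $d$, we find three regimes. The worst-case sample size is of order $\log M$ for $k=1$, of order $\log\log M$ for $2\le k\le 2^{d-12}$, and independent of $M$ for $k\ge Cd2^d$. In particular, a sample can be exactly i.i.d. as seen by any $2^{d-12}$ hypotheses and still defeat every learner.

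## 1 INTRODUCTION

A predictor $\theta$ evaluated on $n$ observations with $m$ coordinates produces a field of losses $X_v(\theta)$, $v\in[n]\times[m]$. Anonymous (2027), called the source paper below, converts a dependency graph for this field into an evidence count $N$. Under a $q$-th moment bound, and for a Lipschitz risk, its excess-risk guarantee has the form

$$\inf_{\eta}\Big\{\eta+\Big(\frac{\log M_\eta}{N}\Big)^{a}\Big\},\qquad a=\frac{q-1}{q},\tag{1}$$

where $M_\eta$ is the size of an $\eta$-net. Its lower bounds use two actions, so they leave the entropy term unexamined.

It is tempting to regard the single net as a convenience that chaining or VC theory would remove. However, the source paper's Definition 1 asks for independence separately at each $\theta$. This suits residuals, whose dependence is a property of the model that produced them. It says nothing about the differences $X_v(\theta)-X_v(\theta')$ on which chaining relies. This leads to our question:

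*For how many parameters at once must a dependency graph hold before the structure of the model class can be used?*

We call this number the *order* of validity. Table 1 summarizes the answer.

**Contributions.**

1. **Minimax rates at order one.** For $q=2$, the bound (1) cannot be improved on any metric space. For $q<2$, we improve it without additional independence and prove a nearly matching lower bound.
2. **A resolution law driven by entropy.** For $q=2$ and entropy exponent $\alpha<2$, many independent observations with $m$ coordinates each provide only $nm^{1-\alpha/2}$ units of evidence, even when the graph has no edges.
3. **An exponential threshold for VC theory.** Order two reduces the price of $M$ candidates from $\log M$ to $\log\log M$. Removing that price requires order $2^{d+O(\log d)}$, and this order suffices.

## 2 RELATED WORK AND POSITIONING

**Heavy-tailed learning.** Brownlees et al. (2015) and Bartl and Mendelson (2025) combine robust mean estimation with chaining for independent samples. Proposition 1 is an instance of that method. Our layered estimator is related to the scale-dependent truncation of Ossiander (1987), but it never estimates a difference between two parameters. Competing entropy and moment rates also appear in Han and Wellner (2019). The balance $N\eta^2\asymp\log M_\eta$ is familiar from density estimation (Yang and Barron, 1999).

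**Dependent data and limited independence.** Graph-dependent learning usually places the graph on the data points, which gives validity of every order (Zhang and Amini, 2024). We use the fractional-cover argument of Janson (2004). Limited independence (Schmidt et al., 1995) restricts how many *entries* are viewed together. Here all entries are viewed together, and the number of *parameters* is restricted.

**VC classes and moment matching.** Our upper bounds use the packing bound of Haussler (1995), the duality of Assouad (1983), and the polynomial argument of Smolensky (1997). Matching low-order intersection probabilities is the theme of approximate inclusion–exclusion (Linial and Nisan, 1990) and bounded indistinguishability (Bogdanov et al., 2016). We need such a match inside a family whose VC dimension is logarithmic in the order.

**Positioning.** We know of no previous minimax analysis under finite-order validity. At order one, the best guarantee we know is (1).

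Table 1: The value of each order. Here $q'=q/(q-1)$ and $d\ge2$. When the two terms of a maximum coincide, the upper bound has an extra logarithm.

| Validity | Regret for Lipschitz losses with entropy $\eta^{-\alpha}$ | Entries needed for binary losses |
|---|---|---|
| Order 1, single-net bound | $N^{-1/(q'+\alpha)}$ | $O(\log M)$ |
| Order 1, minimax | $N^{-1/\max(q',\,2+\alpha)}$ | $\Theta(\log M)$ |
| Order $2\le k\le2^{d-12}$ | at most $N^{-1/\max(q',\,\alpha)}$ | $\Theta_d(\log\log M)$ |
| Order $k\ge Cd2^d$ | as in the previous row | $O(d)$ |

## 3 RESIDUAL FIELDS, ORDERS OF VALIDITY, AND LAYERED ESTIMATION

### 3.1 Target risk and valid graphs

Let $V=[n]\times[m]$, and let a bar denote an average over $V$. Losses are nonnegative and need not be identically distributed. The risk and the regret are

$$R(\theta)=\mathbb E\bar X(\theta),\qquad \mathcal E(\theta)=R(\theta)-\inf_\Theta R .$$

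An estimator may use the whole table $(X_v(\theta))_{v,\theta}$. The constants $c,C$ are absolute unless subscripted.

**Definition 1 (Order of validity).** A graph $G$ on $V$ is a *dependency graph* for a field if disjoint vertex sets with no edge between them carry independent collections. It is *valid of order $k$* if it is a dependency graph for $\big(X_v(\theta_1),\dots,X_v(\theta_k)\big)_{v\in V}$ for all $\theta_1,\dots,\theta_k\in\Theta$.

Order one is the source paper's definition.

Fix independent sets $I_j$ of $G$ and weights $\lambda_j>0$ that cover every vertex with total weight one. Put $\chi=\sum_j\lambda_j$, and call $N=nm/\chi$ the *count*. On the source paper's canonical graphs, which are disjoint unions of equal cliques, we take $N$ to be the number of cliques. This agrees with its $N_{\mathrm{eff},q}$. Lower bounds for the edgeless graph transfer to canonical graphs by copying each entry across a clique.

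### 3.2 Lipschitz fields and layered nets

In Sections 4 and 5, $(\Theta,\rho)$ is a compact metric space of diameter one, $q\in(1,2]$, and

$$\|X_v(\theta)\|_q\le1,\qquad \|X_v(\theta)-X_v(\theta')\|_q\le\rho(\theta,\theta').\tag{2}$$

Let $M_\eta$ be the smallest size of an $\eta$-net. Set $H(\eta)=1+\log M_\eta$ and

$$\varepsilon(t)=\min\Big\{1,\ \inf_{0<\eta\le1}\big(\eta+\sqrt{H(\eta)/t}\,\big)\Big\}.$$

Put $b_{-1}=0$ and $b_j=2^{j/q}$ for $j\ge0$. Split each loss into layers

$$X^{(j)}=\min(X,b_j)-\min(X,b_{j-1}).$$

Write $t_j=2^{-j}N$. Call layer $j$ *active* if $\varepsilon(t_j)<1$ and $t_j\ge\log(e/\delta)$. For each active layer, choose $\eta_j$ with $\eta_j+\sqrt{H(\eta_j)/t_j}\le2\varepsilon(t_j)$, and let $\pi_j$ project onto a minimal $\eta_j$-net. Define

$$\widehat R(\theta)=\sum_{j\text{ active}}\bar X^{(j)}(\pi_j\theta),\qquad \widehat\theta\in\arg\min_\theta\widehat R(\theta).\tag{3}$$

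The minimum exists because $\widehat R$ takes finitely many values.

## 4 ORDERS OF VALIDITY AND RISK GUARANTEES

**Theorem 1 (Layered-net bound).** *Assume (2) with $q<2$, and let $G$ be valid of order one. With probability at least $1-\delta$, the estimator (3) satisfies*

$$\mathcal E(\widehat\theta)\le C_q\Big[\sum_{j\ge0}2^{-ja}\,\varepsilon(2^{-j}N)+\Big(\frac{\log(e/\delta)}N\Big)^{a}\Big].\tag{4}$$

Using the same $\eta$ in every layer bounds the sum by $C_q[\eta+(H(\eta)/N)^a]$, which recovers (1). The improvement comes from the high layers. They are rarely nonzero, so their means vary slowly in $\theta$ and a coarse net suffices. Appendix B gives the proof.

At order two, ordinary chaining becomes available. We record a version that combines two graphs.

**Proposition 1 (Chaining at order two).** *Assume (2). Let one graph be valid of order one with count $N_1$, and another be valid of order two with count $N_2$. Put $H_l=H(2^{-l})+\log(1/\delta)$. For any integers $0\le l_0\le l_1$, some estimator has, with probability at least $1-\delta$, regret at most*

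$$C\Big[(H_{l_0}/N_1)^a+\sum_{l_0<l\le l_1}2^{-l}(H_l/N_2)^a+2^{-l_1}\Big].$$

The case $l_0=l_1$ needs no second graph and is the single-net bound (1).

## 5 WHEN IS ONE NET OPTIMAL? LOWER BOUNDS AND PHASE LAWS

**Theorem 2 (Order-one lower bound).** *Let $p,\eta\in(0,1]$ satisfy $pm\eta^2\ge1/16$, and let $\Theta$ contain $K\ge2$ points at mutual distance at least $\eta$. There are $K$ laws satisfying (2) under which the $n$ observations are i.i.d. and, for each fixed $\theta$, all $nm$ losses are i.i.d. For every estimator, under one of these laws,*

$$\mathbb P\Big(\mathcal E(\widehat\theta)\ge c\,p^{a}\min\Big\{\eta,\sqrt{\tfrac{\log K}{pnm}}\Big\}\Big)\ge\frac38 .$$

The construction subtracts the mean of a Gaussian vector and replaces it by a common mode that rotates with $\theta$. At each fixed $\theta$ the coordinates are again exactly independent. Across a packing, the common modes are independent and hide the best parameter. Appendix C proves this theorem and the three consequences below.

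Let $\mathfrak R(N)$ be the smallest regret that can be guaranteed with probability $2/3$ over all laws satisfying (2) for which a canonical graph of count $N$ is valid of order one.

**Theorem 3 (Matching on every metric space).** *If $q=2$, then $\mathfrak R(N)\asymp\varepsilon(N)$ with absolute constants. If $q<2$, then*

$$c\,r_N\le\mathfrak R(N)\le C_q\,r_N\log(eN),\qquad r_N=\sup_{1\le t\le N}(t/N)^a\varepsilon(t).$$

**Corollary 1 (Entropy phase law).** *If $H(\eta)\asymp\eta^{-\alpha}$ with $\alpha>0$ and $q'\ne2+\alpha$, then*

$$\mathfrak R(N)\asymp N^{-1/\max(q',\,2+\alpha)}.$$

*If $\Theta$ is a Euclidean ball of dimension $D\le N$, then*

$$\mathfrak R(N)\asymp_q\begin{cases}(D/N)^a,&q<2,\\[2pt] \sqrt{D\log(eN/D)/N},&q=2.\end{cases}$$

Thus the logarithm in the source paper's $\widetilde O(\sqrt{D/N})$ rate is necessary under its definition of validity, even on an interval. For every $q<2$ the logarithm can be removed.

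**Corollary 2 (Resolution phase law).** *Let $q=2$ and $H(\eta)\asymp\eta^{-\alpha}$ with $0<\alpha<2$. Suppose the observations are independent and their coordinates are independent for each fixed $\theta$. The minimax regret under (2), at confidence $2/3$, is of order*

$$\min\big\{(nm)^{-1/(2+\alpha)},\ (nm^{1-\alpha/2})^{-1/2}\big\}.$$

For $n\ge m^{\alpha/2}$, this is the source paper's law for coordinate blocks of size $m^{\alpha/2}$, although the graph has no edges. If the edgeless graph is valid of order two, Proposition 1 gives $(nm)^{-1/2}$.

## 6 BINARY LOSSES: THE ORDER THAT VC THEORY NEEDS

The metric in (2) is known in advance. A VC class has small nets in a metric that depends on the unknown law, and we now show that order two does not suffice to use them.

Let $|\Theta|\le M$ with $M\ge100$. Suppose that each pattern $Z_v=(X_v(\theta))_{\theta\in\Theta}$ belongs to a known family $\mathcal Z\subset\{0,1\}^\Theta$. Patterns $z_1,\dots,z_d$ are *shattered* if $\theta\mapsto(z_1(\theta),\dots,z_d(\theta))$ is onto $\{0,1\}^d$. The largest such $d$ is the usual VC dimension of the loss class.

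### 6.1 Upper bounds

**Theorem 4 (Uniform deviations at finite order).** *Let the VC dimension be at most $d$, with $d\ge1$, and let $G$ be valid of order $k\ge2$. Then*

$$\mathbb E\max_\theta|\bar X(\theta)-R(\theta)|\le C\Big[\sqrt{\frac dN}+\min\Big\{\frac{d\log\log M}{N},\ \sqrt{\frac{d\,2^d}{k}}\Big\}\Big].$$

The first term in the minimum comes from a chain whose radii are eventually squared at each step. The second holds because order $k$ forces any $\lfloor k/2^{d+1}\rfloor$ pairwise nonadjacent patterns to be independent. See Appendix D.

### 6.2 Lower bounds for every estimator

**Theorem 5 (Both prices are necessary).** *Consider the edgeless graph on $N\ge2$ entries.*

*(a) There is a class of VC dimension at most $2$ such that every estimator, under some law valid of order one, has regret at least $\min\{1/4,\sqrt{\log M/(8N)}\}$ with probability at least $3/8$.*

*(b) For every $k\ge1$ and $M\ge M_0(k)$, there is a class of VC dimension at most $\log_2k+12$ such that every estimator, under some law valid of order $k$, has regret at least $\frac14\min\{1,\log\log M/N\}$ with probability at least $3/8$.*

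In part (b) the candidates are the leaves of a rapidly branching tree. The entries follow a random path, so one leaf appears to succeed on all of them. Rare decoy patterns cancel this dependence exactly for every $k$ leaves. See Appendix E.

**Corollary 3 (Three regimes).** *Fix $d\ge2$ and let $M\to\infty$. In the worst case over classes of VC dimension at most $d$, the number of entries needed on the edgeless graph for regret at most $1/5$ with probability $2/3$ is*

$$\Theta(\log M)\ \text{ if }k=1,\qquad \Theta_d(\log\log M)\ \text{ if }2\le k\le2^{d-12},\qquad O(d)\ \text{ if }k\ge Cd2^d.$$

The lower bounds are Theorem 5. Empirical risk minimization attains the upper bounds, by Lemma 1(i), Theorem 4 and Markov's inequality.

## 7 ASSUMPTIONS AND PRACTICAL SCOPE

Condition (2) uses raw moments and Lipschitz losses, whereas the source paper needs only centered moments and a Lipschitz risk. Our upper bounds hold on every graph, but they use $nm/\chi$, which can be smaller than its profile count. Optimality is claimed only on canonical graphs.

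Two gaps remain. Theorem 3 leaves a logarithm for general metric spaces when $q<2$, and Corollary 3 locates the critical order only within a factor $O(d)$.

Theorem 5(b) uses non-identically distributed entries, as the source paper permits. Appendix E.4 gives an identically distributed version with the weaker sample-size bound $\Omega(\sqrt{\log\log M})$. All lower bounds are worst-case constructions, and we report no experiments.

## 8 CONCLUSION

The value of an evidence count depends on the order at which its graph holds. With finite variance and order one, a single net is already optimal. Order two restores chaining in a known metric. Distribution-free VC guarantees need an order exponential in the VC dimension.

## A CONCENTRATION FOR ONE FIELD AT A TIME

**Lemma 1.** *Let each of $K$ real fields $W$ have dependency graph $G$, with no assumption on their joint law. Let $x\ge1$ and $y=x+\log K$.*

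*(i) If $|W_v|\le b$ and $\mathbb E\overline{W^2}\le\sigma^2$, then*
$$\big\|\max_W|\bar W-\mathbb E\bar W|\big\|_x\le C\big(\sigma\sqrt{y/N}+by/N\big).$$

*(ii) If $\|W_v\|_q\le\sigma$, and $\widehat W$ is the average after clipping at $\pm\sigma(N/y)^{1/q}$, then*
$$\big\|\max_W|\widehat W-\mathbb E\bar W|\big\|_x\le C\sigma(y/N)^a.$$

*(iii) If $W_v\in\{0,1\}$ and $\mathbb E\bar W\le\epsilon$, then $\mathbb P(N\bar W\ge u)\le(eN\epsilon/u)^u$ for $u\ge N\epsilon$.*

*Proof.* We have $N\bar W=\sum_j(\lambda_j/\chi)\sum_{v\in I_j}W_v$. For a bounded field, Hölder's inequality and independence within each $I_j$ give

$$\log\mathbb Ee^{\zeta N\bar W}\le \frac{N}{nm}\sum_v\log\mathbb Ee^{\zeta W_v}\qquad(\zeta\in\mathbb R).$$

Hence the Bernstein and Chernoff bounds hold with sample size $N$. This proves (iii). Part (i) follows by a union bound and integration of the tail.

For (ii), clipping at $b$ creates bias at most $\sigma^qb^{1-q}$ and leaves second moment at most $\sigma^qb^{2-q}$. At $b=\sigma(N/y)^{1/q}$, the bias and both terms of (i) are $O(\sigma(y/N)^a)$. ∎

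## B PROOFS OF THE METRIC UPPER BOUNDS

Put $x=\log(e/\delta)$ and $\Delta=\sup_\theta|\widehat R(\theta)-R(\theta)|$. A minimizer of $\widehat R$ has regret at most $2\Delta$, and $\mathbb P(\Delta>e\|\Delta\|_x)\le\delta$. It therefore suffices to bound $\|\Delta\|_x$.

**Proof of Theorem 1.** Let $R^{(j)}=\mathbb E\bar X^{(j)}$, so that $R=\sum_jR^{(j)}$. By the definitions and Markov's inequality,

$$0\le X^{(j)}_v\le b_j,\qquad \mathbb P(X_v^{(j)}\ne0)\le2^{1-j},\qquad b_j2^{-j}=2^{-ja}.$$

The layer map is 1-Lipschitz. Applying Hölder's inequality on the event that either layer value is nonzero gives

$$|R^{(j)}(\theta)-R^{(j)}(\theta')|\le(2^{2-j})^a\rho(\theta,\theta').\tag{5}$$

For an active layer, apply Lemma 1(i) to the points of its net, with $\sigma^2=b_j^22^{1-j}$. This uses only order one. Since $y\le x+H(\eta_j)\le5t_j$, the error on the net has $L^x$ norm at most $C2^{-ja}\sqrt{y/t_j}$. By (5), projection adds at most $2\cdot2^{-ja}\eta_j$.

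An inactive layer is estimated by zero, with error at most $2\cdot2^{-ja}$.

In both cases the uniform error of layer $j$ has $L^x$ norm at most

$$C2^{-ja}\Big[\varepsilon(t_j)+\min\big\{1,\sqrt{2^jx/N}\big\}\Big].$$

Sum over $j$ by Minkowski's inequality. Because $0<a<1/2$, the second terms decrease geometrically on both sides of $2^j=N/x$. Their sum is at most $C_q(x/N)^a$. ∎

**Proof of Proposition 1.** Take minimal $2^{-l}$-nets for $l_0\le l\le l_1$. For $l>l_0$, link each point of net $l$ to a nearest point of net $l-1$. The difference field of a link has $L^q$ norm at most $2^{1-l}$, and the second graph is a dependency graph for it.

Use Lemma 1(ii), with $y=H_l$, to estimate $R$ on net $l_0$ and to estimate the mean of every link. Define $\widehat R(\theta)$ by projecting $\theta$ onto net $l_1$ and summing these estimates along its chain. Since $R$ is 1-Lipschitz, the projection costs at most $2^{-l_1}$. Minkowski's inequality finishes the proof. ∎

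## C PROOFS OF THE METRIC LOWER BOUNDS AND PHASE LAWS

### C.1 Proof of Theorem 2

**A rotating unit vector.** Let $\theta_1,\dots,\theta_K$ be the separated points, and put

$$\phi_i(\theta)=\frac\pi2\Big(1-\frac{2\rho(\theta,\theta_i)}{\eta}\Big)_+.$$

At most one $\phi_i$ is nonzero at any $\theta$. Hence

$$u(\theta)=e_0+\sum_{i=1}^K\big[(\cos\phi_i(\theta)-1)e_0+\sin\phi_i(\theta)\,e_i\big]$$

is a unit vector in $\mathbb R^{K+1}$. Each summand is $(\pi/\eta)$-Lipschitz, and at most two summands change between two parameters. So $u$ is $(2\pi/\eta)$-Lipschitz.

**The laws.** Set $h=\min\{\eta,\sqrt{\log K/(4000pnm)}\}$. Under law $i$, generate each observation independently as follows.

Draw independent variables $B_s\sim\mathrm{Ber}(p)$ and $g_s\sim\mathcal N(0,1)$ for $s\in[m]$, and $\xi\sim\mathcal N(0,I_{K+1})$. Let $A=\sum_sB_s$. If $A=0$, all losses are zero. Otherwise put $g_*=A^{-1}\sum_sB_sg_s$ and

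$$Y=A^{-1/2}\xi-he_i,\qquad X_s(\theta)=\frac{B_s}{30\,p^{1/q}}\,\Phi\big(g_s-g_*+\langle u(\theta),Y\rangle\big),$$

where $\Phi$ is the standard normal distribution function.

**Validity.** Fix $\theta$ and condition on $B$. On the coordinates with $B_s=1$, the arguments of $\Phi$ are jointly Gaussian. They have common mean $-hu_i(\theta)$ and covariance

$$(I-\mathbf 1\mathbf 1^\top/A)+\mathbf 1\mathbf 1^\top/A=I.$$

They are therefore i.i.d., with a law that does not depend on $B$. It follows that $X_1(\theta),\dots,X_m(\theta)$ are i.i.d.

**Moments.** Clearly $\|X_s(\theta)\|_q\le1$. Also

$$\mathbb E[A^{-1}\mid B_s=1]=\frac{1-(1-p)^m}{pm}\le16\eta^2.$$

Since $\Phi$ is 1-Lipschitz and $q\le2$,

$$\|X_s(\theta)-X_s(\theta')\|_q\le\frac1{30}\,\mathbb E\big[\langle u(\theta)-u(\theta'),Y\rangle^2\,\big|\,B_s=1\big]^{1/2}\le\frac{2\pi\sqrt{17}}{30}\rho(\theta,\theta').$$

So (2) holds.

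**Risk.** Under law $i$ we have $R(\theta)=\frac{p^a}{30}\Phi(-hu_i(\theta)/\sqrt2)$, and $u_i(\theta_i)=1$. Every $\theta$ with $\phi_i(\theta)=0$ therefore has regret at least $p^ah/150$. An estimator with smaller regret identifies $i$.

**Testing.** Draw $i$ uniformly, and reveal $(B,g,Y)$ for every observation. These variables determine the table. Let $A_+$ be the sum of all the $B_s$. By Markov's inequality, $A_+\le20pnm$ with probability at least $0.95$, and then $h^2A_+\le(\log K)/200$.

Condition on such values of $B$. The likelihood ratio $L_i$ of law $i$ against the law with $h=0$ has mean one and variance $e^{h^2A_+}-1$ under the latter. The probability of identifying $i$ is therefore at most

$$\frac1K\,\mathbb E_0\max_iL_i\le\frac1K+\frac1K\Big(\sum_i\mathrm{Var}_0L_i\Big)^{1/2}\le\frac12+\sqrt{\frac{K^{1/200}-1}{K}}\le0.55 .$$

The overall success probability is at most $0.6<5/8$. ∎

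### C.2 Proofs of Theorem 3 and Corollaries 1 and 2

For $\eta\le1/4$, a maximal $\eta$-separated set has size $K\ge M_\eta\ge2$. Hence $\log K\ge H(\eta)/3$.

**Theorem 3.** Fix $t\in[1,N]$ and put $\eta=\varepsilon(t)/4$. Since $H\ge1$, we have $t\eta^2\ge1/16$. The definition of $\varepsilon$ gives $\sqrt{H(\eta)/t}\ge3\eta$, and so $\log K\ge t\eta^2$.

Apply Theorem 2 with all $N$ entries treated as one observation and $p=t/N$. This gives $\mathfrak R(N)\ge c(t/N)^a\varepsilon(t)$.

For $q=2$, take $t=N$. The matching upper bound is Proposition 1 with $l_0=l_1$, together with $\mathcal E\le1$.

For $q<2$, the sum in (4) has at most $1+\log_2N$ terms with $t_j\ge1$, each at most $r_N$. The other terms total at most $C_qN^{-a}$. This is at most $C_qr_N$ because $\varepsilon(1)=1$. ∎

**Corollary 1.** For polynomial entropy, $\varepsilon(t)\asymp t^{-1/(2+\alpha)}$ when $t\ge1$. The terms of (4) with $t_j\ge1$ are then comparable to a geometric sequence whose ratio is not one. The sum is comparable to the larger of its end terms, which are the lower bounds at $t=N$ and $t=1$.

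For the ball, $(2\eta)^{-D}\le M_\eta\le(1+1/\eta)^D$. Hence $\varepsilon(t)\asymp\sqrt{D\log(et/D)/t}$ for $t\ge D$. When $q<2$, the sum in (4) is dominated by the terms with $t_j\asymp D$ and is $O_q((D/N)^a)$. This matches the lower bound at $t=D$.

The cases with $q=2$ follow directly from Theorem 3. ∎

**Corollary 2.** The first upper bound is $C\varepsilon(nm)$. For the second, the graph joining all coordinates of each observation is valid of order two and has count $n$. Apply Proposition 1 with $N_1=nm$, $N_2=n$, $2^{-l_0}\asymp m^{-1/2}$ and $l_1$ large. Since $\alpha<2$, every term is $O(n^{-1/2}m^{-1/2+\alpha/4})$.

For the lower bound, apply Theorem 2 with $p=1$ and $\eta=\frac14\max\{m^{-1/2},(nm)^{-1/(2+\alpha)}\}$. This gives the first rate when $n\le m^{\alpha/2}$ and the second otherwise. ∎

## D PROOF OF THEOREM 4

### D.1 The iterated logarithm

We may assume $N\ge30d$. Give $\Theta$ the pseudometric $\mathbb E\overline{|X(\theta)-X(\theta')|}$. By Haussler (1995), it has $\epsilon$-nets of size at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$.

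Let $\epsilon_0=2^{-L}$ be the largest power of two not exceeding $(d/N)^2$. Put $\epsilon_{j+1}=\epsilon_j^2$, and let $J$ be the first index with $\epsilon_J\le1/M$. Then $J+1\le C\log\log M$.

Take nets with radii $1,\frac12,\dots,2^{-L}=\epsilon_0,\epsilon_1,\dots,\epsilon_J$, the first being a single point, and follow them by $\Theta$ itself. Link each point to a nearest point of the preceding net. By order two, $G$ is a dependency graph for the difference field of each link.

By Lemma 1(i), the root and the dyadic links contribute at most

$$C\sum_{l=0}^L\Big(\sqrt{\frac{2^{-l}d(l+1)}N}+\frac{d(l+1)}N\Big)\le C\sqrt{\frac dN},$$

because $L\le C\log(N/d)$.

Each of the remaining $J+1$ levels consists of at most $\epsilon^{-3d}$ links of length at most $\epsilon$, where $\epsilon=\epsilon_j\le1/900$. For one such link let $W_v=|X_v(\theta)-X_v(\theta')|$. Since $N\sqrt\epsilon\le d$, Lemma 1(iii) gives $\mathbb P(N\bar W\ge u)\le\epsilon^{u/2}$ for $u\ge12d$. After a union bound over the level, this probability is at most $\epsilon^{u/4}\le e^{-u}$.

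The deviation of a link is at most $\bar W+\epsilon$. Each of these levels therefore contributes at most $14d/N$ in expectation. Summing over levels gives the first bound.

### D.2 High order forces independence of patterns

Let $r=2^{d+1}$ and $s=\lfloor k/r\rfloor$. We may assume $s\ge1$.

The family $\mathcal Z$ cannot project onto $\{0,1\}^J$ for any $J\subset\Theta$ of size $r$. Otherwise we could identify $J$ with $\{0,1\}^{d+1}$ and choose $d+1$ patterns that restrict to the coordinate functions. These patterns would be shattered.

So for each such $J$, some $w\in\{0,1\}^J$ is missed, and

$$\prod_{\theta\in J}\big(z(\theta)+w(\theta)-1\big)=0\qquad\text{for all }z\in\mathcal Z.$$

These identities lower the degree of any multilinear monomial of degree at least $r$. Hence every real function on $\mathcal Z$ is a polynomial of degree less than $r$.

Take at most $s$ pairwise nonadjacent vertices $v_i$ and monomials $f_i$ of degree less than $r$. Together the monomials involve at most $k$ parameters, so $\mathbb E\prod_if_i(Z_{v_i})=\prod_i\mathbb Ef_i(Z_{v_i})$. By linearity this holds for all functions $f_i$. The patterns $Z_{v_i}$ are therefore independent.

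For $s'$ independent patterns, not necessarily identically distributed, the expected uniform deviation is at most $C\sqrt{d/s'}$. This is the classical VC bound obtained from symmetrization, chaining and Haussler's theorem.

The centered average over an independent set $I$ is the mean of the centered averages over its subsets of size $\min(s,|I|)$. Its expected maximum is thus at most $C(\sqrt{d/s}+\sqrt{d/|I|})$. Average over the cover with weights $\lambda_j|I_j|/(nm)$, and use $\sum_j\lambda_j\sqrt{|I_j|}\le\sqrt{\chi nm}$. The result is $C(\sqrt{d/s}+\sqrt{d/N})$, which is the second bound. ∎

## E PROOF OF THEOREM 5

### E.1 Part (a)

Let $\Theta=[M]$, and let $\mathcal Z$ consist of the patterns that are constant outside at most two parameters. Each member of a shattered triple would take both values at least four times. So the VC dimension is at most two.

Put $\epsilon=\min\{1/4,\sqrt{\log M/(8N)}\}$, $\mu_0=\mathrm{Ber}(\frac12)^N$ and $\mu_1=\mathrm{Ber}(\frac12-\epsilon)^N$. Then

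$$\mathbb E_{\mu_1}[\mu_1/\mu_0]=(1+4\epsilon^2)^N\le\sqrt M.$$

Since $M\ge100$, the event $E=\{\mu_1/\mu_0\le(M-1)/2\}$ has $\mu_1(E)\ge3/4$. With $\kappa=1/(M-1)$ and $\tilde\mu=\mu_1(\cdot\mid E)$, it follows that $\nu=(\mu_0-\kappa\tilde\mu)/(1-\kappa)$ is a probability measure.

Given $\theta^*$, choose $\theta^\circ\ne\theta^*$ uniformly. Independently draw the loss vector of $\theta^*$ from $\mu_1$, that of $\theta^\circ$ from $\tilde\mu$, and one vector from $\nu$ that all other parameters share.

Every fixed $\theta\ne\theta^*$ has loss law $\kappa\tilde\mu+(1-\kappa)\nu=\mu_0$. So order one holds, and each such $\theta$ has regret $\epsilon$.

Now draw $\theta^*$ uniformly. Conditionally on its loss vector lying in $E$, the parameters $\theta^*$ and $\theta^\circ$ are exchangeable given the table. Every estimator therefore misses $\theta^*$ with probability at least $\frac34\cdot\frac12$. ∎

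### E.2 Decoys of small VC dimension

Call sets $S_1,\dots,S_d$ a *Venn family* if every nonempty $I\subset[d]$ equals $\{i:x\in S_i\}$ for some point $x$. Put $d_0=\lceil\log_2k\rceil+12$.

**Lemma 2.** *For $T\ge T_0(k)$, there is a family $\mathcal F_T$ of subsets of $[T]$ that contains all sets of size at most $k$ and no Venn family of size $d_0$. It carries a signed measure $\omega$ with $\|\omega\|_1\le T^{-1/3}$ and*

$$\omega\{S:S\supset J\}=\tfrac1T\,\mathbf 1\{|J|=1\}\qquad\text{for }0\le|J|\le k.\tag{6}$$

*Proof.* Let $p=T^{-1/2}$. By Vandermonde inversion, choose $c_0,\dots,c_k$ with $\sum_lc_ll^j=\mathbf 1\{j=1\}$ for $0\le j\le k$, where $0^0=1$.

For each $l\in\{0,\dots,k\}$, draw $T^{6k}$ independent random sets, including each point independently with probability $lp$. Let $P_l$ be their empirical law. Let $\mathcal F_T$ consist of all drawn sets and all sets of size at most $k$.

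By Chebyshev's inequality, except with probability $(k+1)(T+1)^kT^{-2k}=o(1)$,

$$\big|P_l\{S\supset J\}-(lp)^{|J|}\big|\le T^{-2k}\qquad\text{for all }l\text{ and all }|J|\le k.$$

On this event, $\omega_0=p\sum_lc_lP_l$ satisfies (6) up to additive errors $e_J=O_k(T^{-2k})$.

The signed measure $\tau_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\delta_I$ gives mass $\mathbf 1\{J'=J\}$ to $\{S\supset J'\}$. Hence $\omega=\omega_0-\sum_{|J|\le k}e_J\tau_J$ satisfies (6) exactly. Its norm is $O_k(T^{-1/2})$.

Every member of a Venn family of size $d_0$ has at least $2^{d_0-1}>k$ points, so it is a drawn set. Such a family is witnessed by fewer than $2^{d_0}$ distinct points with $d_02^{d_0-1}$ incidences. For large $T$ there are at most $T^{7k}$ drawn sets, and each incidence has probability at most $T^{-1/3}$. The probability that a Venn family exists is therefore at most

$$T^{\,7kd_0+2^{d_0}-d_02^{d_0}/6}=o(1),$$

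because $d_0\ge12$ and $2^{d_0}\ge4096k$. Some outcome thus has all the required properties. ∎

### E.3 Part (b)

**The class.** Let $D=\lfloor\frac12\min\{N,\log\log M\}\rfloor$, $T_1=\max\{T_0(k),2^{48}\}$ and $T_i=T_1^{5^{i-1}}$. Form a tree of depth $D$ in which each node at depth $i-1$ has $T_i$ children. The number $n_{i-1}$ of nodes at depth $i-1$ is at most $T_i^{1/4}$.

Let $\Theta$ be the set of leaves of two disjoint copies of this tree. Since $5^D\le(\log M)^{0.81}$, we have $|\Theta|\le M$ for $M\ge M_0(k)$.

Take a node $u$ at depth $i-1$ and a set in $\mathcal F_{T_i}$, viewed as a set of children of $u$. The leaves below these children form an *admissible set at $u$*. Let $\mathcal Z$ consist of the patterns $1-\mathbf 1_S$ with $S$ admissible.

Admissible sets at different nodes are disjoint or nested. A shattered family therefore lies at a single node, where it gives a Venn family. So the VC dimension is at most $d_0-1\le\log_2k+12$.

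**A path that no $k$ leaves detect.** Work in one copy. Write $\equiv$ between signed measures on sets of leaves that agree on $\{S\supset J\}$ for all $|J|\le k$. By inclusion–exclusion, such measures have the same projection onto any $k$ leaves.

For $u$ at depth $i-1$, let $U_u$ be the law of the set of leaves below a uniformly chosen child. Let $\omega_u^\pm$ be the positive and negative parts of the measure of Lemma 2, transported to the admissible sets at $u$. By (6), they have the same mass $\beta_i\le T_i^{-1/3}$, and

$$U_u+\omega_u^-\equiv\delta_\emptyset+\omega_u^+ .$$

With $u'$ ranging over depth $i-1$, define the probability measure

$$Q_u=\frac{U_u+\omega_u^-+\sum_{u'\ne u}\omega_{u'}^+}{1+n_{i-1}\beta_i}\ \equiv\ \frac{\delta_\emptyset+\sum_{u'}\omega_{u'}^+}{1+n_{i-1}\beta_i}=:Q^{(i)}.\tag{7}$$

The measure $Q^{(i)}$ does not depend on $u$.

Start at the root $u_0$. Given the past, draw $S_i$ from the mixture $Q_{u_{i-1}}$. If the component $U_{u_{i-1}}$ is used, let $u_i$ be the chosen child. Otherwise let $u_i$ be the first child. The resulting law $\mu$ of $(S_1,\dots,S_D)$ has three properties.

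1. The projections of $S_1,\dots,S_D$ onto any $k$ leaves are independent. Indeed, by (7), the conditional law of each projection given the past is constant.
2. Every fixed leaf lies in $S_i$ with probability at most $\beta_i\le1/4$, again by (7).
3. With probability at least $7/8$, all the $S_i$ share a leaf. The component $U_{u_{i-1}}$ is missed with probability at most $n_{i-1}\beta_i\le T_i^{-1/12}\le2^{-i-3}$. If it is never missed, $u_D$ lies in every $S_i$.

**The laws.** Assign $D$ entries to each copy, and give the remaining entries loss one at every parameter. For $b\in\{1,2\}$ and $\mathbf s$ in the support of $\mu$, define a law $P_{b,\mathbf s}$ as follows. The entries of copy $b$ use the fixed sets $\mathbf s$, and those of the other copy use a random sequence drawn from $\mu$. By property 1, the edgeless graph is valid of order $k$ under $P_{b,\mathbf s}$.

If the sets in $\mathbf s$ share a leaf, that leaf has risk $1-D/N$. By property 2, every leaf of the other copy has risk at least $1-D/(4N)$.

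Draw $b$ uniformly and $\mathbf s\sim\mu$. The table then consists of two independent draws from $\mu$, and it is independent of $b$. With probability at least $3/4$, each of the two sequences has a common leaf. Given the table, an estimator chooses the wrong copy with probability $1/2$. So with probability at least $3/8$ its regret is at least

$$\frac{3D}{4N}\ge\frac14\min\Big\{1,\frac{\log\log M}N\Big\}.\qquad∎$$

### E.4 An identically distributed version

Suppose $M\ge M_0(k)$ and $\log\log M\ge2N^2$, and use depth $D=N^2$. Each entry independently chooses a copy and a level $i$, both uniformly.

In copy $b$, the entry receives the $i$-th set of $\mathbf s$. In the other copy, one uniformly chosen entry among those at level $i$ receives $S_i$, and any others receive independent draws from $Q^{(i)}$.

Given these choices, the projections of the entries onto any $k$ parameters are independent. The law of each depends only on that entry's own copy and level. The projections are therefore i.i.d. unconditionally.

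With probability at least $3/4$, no two entries choose the same copy and level. Conditionally on this event, the table is independent of $b$, as before. A common leaf of $\mathbf s$ has risk $1/2$, while every leaf of the other copy has risk at least $7/8$. Every estimator thus has regret at least $3/8$ with probability at least $\frac34\cdot\frac38>\frac14$. ∎
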